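# Conservative diffusion-map gradients and isoparametric hypersurfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which compact submanifolds of Euclidean space the diffusion-map estimate of the Riemannian gradient is itself a gradient, for every function and every bandwidth. This happens exactly when the volume cut from the submanifold by a Euclidean ball centered on it does not depend on the center. Otherwise, the descent flow of the Gaussian estimate can have attracting limit cycles. Our main result classifies these submanifolds in codimension two: they are the isoparametric hypersurfaces of round spheres. This settles the smooth, compact, connected, codimension-two case of the classification problem for uniformly distributed measures. In higher codimension we construct, in every dimension at least three, examples that are neither homogeneous nor leaves of a singular Riemannian foliation.

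**Mathematics Subject Classification:** Primary: 53C40, 28A75; Secondary: 65K10, 53D12.

## 1 Introduction

Gradient descent cannot cycle in continuous time, because the objective decreases along its trajectories. When the gradient is replaced by an estimate, this guarantee survives if the estimate is the gradient of some other function. In Euclidean space, Gaussian smoothing has this property: it returns the gradient of the smoothed objective.

Almeida Gomez, Silva Neto and Zubelli [2] introduced an estimate $\overline P_tf$ of the Riemannian gradient on a submanifold $\mathcal M\subset\mathbb R^n$. It uses only function values and Euclidean differences of points, and its flow drives their optimization method. They leave open how $\overline P_tf$ is related, globally, to a smoothed gradient. In this article we ask an exact question: *on which submanifolds is the estimate a gradient for every $f$?*

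The answer is that the volume measure of $\mathcal M$ must be *uniformly distributed*, meaning that balls of equal radius centered on $\mathcal M$ have equal mass. Such measures arose in geometric measure theory, and few classification results are known; see Ref. [7].

- Christensen [6] showed that a bounded support lies on a sphere, which settles the case of compact hypersurfaces.
- Kirchheim and Preiss [11] proved that the support is an analytic variety, and classified the compactly supported examples in the plane.
- Laurain and Petrache [14] showed that connected curves are homogeneous in every codimension.
- The known non-homogeneous examples include the singular cones of Kowalski and Preiss [12] and Nimer [18], and a discrete set of Pham, Tran and Shen [19].

To our knowledge, compact submanifolds of codimension two had not been classified beyond curves, even for surfaces in $\mathbb R^4$. We prove that they are the isoparametric hypersurfaces of spheres, that is, those with constant principal curvatures. Savo [21] characterized isoparametric tubes by the heat flow through the boundary of a domain. Our hypothesis involves only the distances between points of $\mathcal M$. We also show that in higher codimension the homogeneity theorem of Ref. [14] already fails in dimension three.

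The classification is proved in three steps. First, an oscillatory integral shows that a normal great circle that meets $\mathcal M$ obliquely has a mirror image that is also normal. Cancellation between mirror points is an idea familiar from spherical Radon transforms [1]. Second, a theorem on exact Lagrangians excludes oblique crossings, so that $\mathcal M$ is transnormal in the sense of Robertson [20]. Third, we count the zeros of the equation of $\mathcal M$ on complexified normal circles. Here we borrow the principle of studying eigenfunctions through their complex growth [23].

In Section 2 we define the estimates and state the results. Section 3 studies potentials and periodic orbits, and Section 4 gives the examples. Appendices A and B contain the proof of the classification.

## 2 Diffusion-map gradients

Throughout, $\mathcal M\subset\mathbb R^n$ is a smooth, compact, connected, embedded submanifold without boundary, of dimension $d\ge2$. We write $dy$ for its volume measure and $\mathcal P_x$ for the orthogonal projection onto $T_x\mathcal M$. For $t>0$ and $0<r\le\infty$, let
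$$U(x,r)=\{y\in\mathcal M:\|y-x\|\le r\},\qquad k_t(x,y)=e^{-\|y-x\|^2/2t^2},$$
$$V(x,r)=\int_{U(x,r)}dy,\qquad d_{t,r}(x)=\int_{U(x,r)}k_t(x,y)\,dy .$$
We consider the tangent vector field
$$G_{t,r}f(x)=\frac{1}{t^2d_{t,r}(x)}\,\mathcal P_x\int_{U(x,r)}(y-x)\,(f(y)-f(x))\,k_t(x,y)\,dy .$$
Fix $\delta\in(1/2,1)$. For $r=t^\delta$, this is the tangential part of the estimate $t^{-2}\overline P_tf$ of Ref. [2]. For $r=\infty$, it is the same estimate without truncation.

We say that $G_{t,r}$ is *conservative* if, for every smooth $f$, the field $G_{t,r}f$ is the gradient of a $C^1$ function on $\mathcal M$. We say that $\mathcal M$ is *uniformly distributed* if $V(x,r)$ is independent of $x\in\mathcal M$ for every $r>0$. Periodic orbits are understood to be nonconstant.

**Theorem 2.1.** *The following conditions are equivalent.*

*(a) $G_{t,t^\delta}$ is conservative for every $t>0$.*

*(b) $G_{t,\infty}$ is conservative for all sufficiently small $t$.*

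*(c) For all sufficiently small $t$, none of the fields $-G_{t,\infty}f$, with $f$ smooth, has a periodic orbit.*

*(d) $\mathcal M$ is uniformly distributed.*

Our main result identifies these submanifolds in low codimension.

**Theorem 2.2.** *Assume that $n-d\le2$. Then $\mathcal M$ is uniformly distributed if and only if it is a round $(n-1)$-sphere or an isoparametric hypersurface of a round $(n-1)$-sphere.*

An *equidistant partition* of a sphere is a partition into smooth compact submanifolds, called leaves, such that the distance to any leaf is constant on every other leaf. Examples are the orbits of a compact orthogonal group, and any singular Riemannian foliation with closed leaves. Every leaf is uniformly distributed (Proposition 4.1). In codimension two, Theorem 2.2 gives the converse. In general the converse is false.

**Theorem 2.3.** *For every $d\ge3$, the unit sphere of $\mathbb R^{3d}$ contains a uniformly distributed submanifold, diffeomorphic to $\mathbb S^1\times\mathbb S^{d-1}$, that is not a leaf of any equidistant partition. In particular, it is not an orbit of a group of Euclidean isometries.*

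## 3 Flows and potentials on submanifolds

Fix $t$ and $r$, and set $e^{-r^2/2t^2}=0$ if $r=\infty$. Define
$$Kf(x)=\int_{\mathcal M}\big(k_t(x,y)-e^{-r^2/2t^2}\big)_+f(y)\,dy,\qquad Xf(x)=\frac1{t^2}\,\mathcal P_x\int_{U(x,r)}(y-x)k_t(x,y)f(y)\,dy .$$
The kernel of $K$ is the shadow kernel of the mean-shift literature [5]. It is also used in Ref. [9], which studies whether normalized kernel fields in Euclidean space are conservative.

By Fubini's theorem, $Kf$ is Lipschitz with weak gradient $Xf$. Moreover,
$$d_{t,r}\,G_{t,r}f=Xf-f\,X1,\qquad \rho:=K1=d_{t,r}-e^{-r^2/2t^2}V(\cdot,r). \tag{3.1}$$
If $f$ is supported in $\{\|y-x_0\|<r/2\}$, then $Kf$ is smooth near $x_0$, and $Xf=\nabla Kf$ there.

**Lemma 3.1.** *The gradient and Hessian of $Kf$ at $x_0$ can be prescribed arbitrarily, using a smooth $f$ supported in $\{0<\|y-x_0\|<r/2\}$.*

*Proof.* Use normal coordinates at $x_0$. If the claim fails, there is a nonzero operator $D=\sum a_{ij}\partial_i\partial_j+\sum b_i\partial_i$, with $a$ symmetric, such that $D_xk_t(x_0,y)=0$ for all $y$ near $x_0$. Let $\mathrm{II}$ be the second fundamental form, and put $h=\sum a_{ij}\mathrm{II}_{ij}$. For $y=\exp_{x_0}v$ we obtain
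$$0=t^2\,\frac{D_xk_t}{k_t}=-\operatorname{tr}a+\langle b,v\rangle+t^{-2}a(v,v)+\tfrac12\langle\mathrm{II}(v,v),h\rangle+O(\|v\|^3).$$
Thus $b=0$ and $t^{-2}a+\frac12\langle\mathrm{II},h\rangle=0$. Pairing the last identity with $a$ gives $t^{-2}\|a\|^2+\frac12\|h\|^2=0$. Hence $D=0$, a contradiction. ∎

**Proposition 3.1.** *The operator $G_{t,r}$ is conservative if and only if $d_{t,r}$ and $V(\cdot,r)$ are constant. In that case $G_{t,r}f=\nabla(Kf/d_{t,r})$.*

*Proof.* Assume that both functions are constant. As $x\to x_0$, the volume of $U(x,r)\setminus U(x_0,r)$ tends to zero. Since the two sets have equal volume, so does the volume of their symmetric difference. Therefore $Xf$ is continuous and $Kf$ is $C^1$. Since $\rho$ is constant, $X1=0$, and Eq. (3.1) gives the formula.

Conversely, assume that $G_{t,r}$ is conservative, and fix $x_0$. By Lemma 3.1, there are functions $f_1,\dots,f_d$, vanishing near $x_0$, such that $z_i=Kf_i$ are local coordinates. Near $x_0$, the potential $u_i$ of $G_{t,r}f_i$ satisfies $du_i=dz_i/d_{t,r}$. Hence $u_i$, and with it $d_{t,r}$, depends only on $z_i$. Taking $i=1$ and $i=2$ shows that $d_{t,r}$ is locally constant, and so constant.

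Now Eq. (3.1) shows that $fX1$ is the gradient of a $C^1$ function near $x_0$, for every smooth $f$ with small support around $x_0$. In particular, $X1$ is continuous there. Suppose that $X1(x_0)\ne0$. Choose a coordinate ball centered at $x_0$ in which $\langle X1,\partial_1\rangle>0$. Let $f\ge0$ be supported in a smaller concentric ball, with $f(x_0)>0$. The potential of $fX1$ is constant on the shell between the two balls, which is connected. However, it strictly increases when we cross the smaller ball along the first axis. This contradiction shows that $X1=0$. Thus $\rho$ is constant, and so is $V(\cdot,r)$. ∎

### 3.1 Periodic orbits

Assume now that $r=\infty$, or that $r$ is a regular value of $\|x-\cdot\|$ on $\mathcal M$ for every $x\in\mathcal M$. The latter holds for all small $r$, so it covers the small bandwidths of Ref. [2]. Then $d_{t,r}$ and $Kf$ are smooth for smooth $f$.

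**Proposition 3.2.** *If $\rho$ is constant, no field $-G_{t,r}f$ has a periodic orbit. Otherwise, there is a smooth $f$ for which $-G_{t,r}f$ has a hyperbolic attracting periodic orbit.*

*Proof.* Up to a change of time, the flow is that of $Y_f=-\nabla Kf+f\nabla\rho$. If $\rho$ is constant, this is a gradient flow.

Otherwise, choose normal coordinates $z$ at a point $x_0$ where $\nabla\rho=ce_1$ with $c>0$. By Lemma 3.1, there is a function $f_0$, vanishing near $x_0$, with
$$Kf_0=Kf_0(x_0)-z_1z_2+\tfrac12\sum_{i\ge3}z_i^2+O(\|z\|^3).$$
Let $h\in C_c^\infty(\mathbb R^d)$ equal $c^{-1}\big((1-Z_1^2-Z_2^2)Z_1-2Z_2\big)$ for $\|Z\|\le2$. Put $f_\varepsilon=f_0+\varepsilon h(z/\varepsilon)$. The second summand changes $Kf_\varepsilon$ by $O(\varepsilon^{d+1})$ in the $C^2$ norm near $x_0$. Therefore, in the variable $Z=z/\varepsilon$, the field $Y_{f_\varepsilon}$ converges in $C^1(\|Z\|\le2)$ to
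$$\dot Z_1=-Z_2+(1-Z_1^2-Z_2^2)Z_1,\qquad \dot Z_2=Z_1,\qquad \dot Z_i=-Z_i\quad(i\ge3).$$
The unit circle of the $(Z_1,Z_2)$-plane is a periodic orbit, and the planar divergence along it is $-2Z_1^2$. Hence the orbit is hyperbolic and attracting, and it persists for small $\varepsilon$. ∎

*Proof of Theorem 2.1.* Condition (d) says that the distribution of $\|y-x\|$ under $dy$ is independent of $x$. By Proposition 3.1, it implies (a) and (b). The same proposition shows that (a) implies (d), since $t^\delta$ takes all positive values. Clearly (b) implies (c).

If (c) holds, Proposition 3.2 shows that $\int e^{-s\|y-x\|^2}dy$ is independent of $x$ for all large $s$. This is an entire function of $s$. Thus all the moments of $\|y-x\|^2$ are independent of $x$, which gives (d). ∎

The last argument shows slightly more. If $\mathcal M$ is not uniformly distributed, then $G_{t,\infty}$ produces attracting cycles for every $t$ outside a discrete subset of $(0,\infty)$.

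## 4 Examples and applications

### 4.1 Equidistant partitions

Let $\mathbb S$ be the unit sphere of $\mathbb R^n$. Given an equidistant partition of $\mathbb S$, call a function *basic* if it is constant on the leaves. Mendes and Radeschi [16, Theorem A] proved that the algebra $\mathcal B$ generated by the homogeneous basic polynomials separates the leaves and is invariant under the Euclidean Laplacian. The next result is a version of the averaging argument of Refs. [15, 16].

**Proposition 4.1.** *Let $\mathcal M$ be a leaf of an equidistant partition of $\mathbb S$. Then $\mathcal M$ is uniformly distributed. Moreover, if $C=\frac{1}{\operatorname{vol}\mathcal M}\int_{\mathcal M}yy^T\,dy$, then $\|Cx\|$ is constant on $\mathcal M$.*

*Proof.* The restriction of $\mathcal B$ to $\mathbb S$ is invariant under the spherical Laplacian. Hence it contains the spherical-harmonic components of its elements.

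Let $h$ be a polynomial in one variable. By the Funk–Hecke formula, the operator $\phi\mapsto\int_{\mathbb S}h(\langle\cdot,y\rangle)\phi(y)\,dy$ acts as a scalar on the harmonics of each degree, so it preserves $\mathcal B|_{\mathbb S}$. By the Stone–Weierstrass theorem, it sends continuous basic functions to basic functions.

Apply this to functions of the distance to $\mathcal M$ that converge weakly to the volume measure of $\mathcal M$. We conclude that $z\mapsto\int_{\mathcal M}h(\langle z,y\rangle)\,dy$ is basic. In particular it is constant on $\mathcal M$, which proves the first claim.

Taking $h(s)=s^2$ shows that $Q(z)=\langle Cz,z\rangle$ belongs to $\mathcal B$. Hence $4\|Cz\|^2=\frac12\Delta(Q^2)-Q\Delta Q$ also belongs to $\mathcal B$. ∎

A compact connected isoparametric hypersurface, its parallel hypersurfaces and its two focal submanifolds form an equidistant partition [17]. Thus Proposition 4.1 proves the sufficiency in Theorem 2.2. It applies in particular to the non-homogeneous hypersurfaces of Ref. [8].

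By Cartan's classification in $\mathbb S^3$ (see Ref. [17]), Theorem 2.2 has the following concrete form. The conditions of Theorem 2.1 hold for a surface in $\mathbb R^4$ exactly when it is a round sphere or a product of two round circles.

### 4.2 Twisted sphere bundles

*Proof of Theorem 2.3.* Fix distinct numbers $\alpha,\beta>0$ with $\alpha+\beta=1$. Consider the closed curves of unit vectors
$$c(\theta)=\big(\alpha,\sqrt{2\alpha\beta}\,e^{i\theta},\beta e^{2i\theta}\big)\in\mathbb C^3,\qquad e(\theta)=\big(\sqrt{\alpha^2+\beta^2},\sqrt{2\alpha\beta}\cos\theta,\sqrt{2\alpha\beta}\sin\theta\big)\in\mathbb R^3 .$$
For $\omega=(w,v)$ in the unit sphere of $\mathbb C\oplus\mathbb R^{d-2}$, put
$$\Psi(\theta,\omega)=\big(w\,c(\theta),\ v\otimes e(\theta)\big)\in\mathbb C^3\oplus(\mathbb R^{d-2}\otimes\mathbb R^3)=\mathbb R^{3d}.$$
Let $A=\alpha+\beta e^{i(\theta-\theta')}$, which never vanishes. The Hermitian product of $c(\theta)$ and $c(\theta')$ is $A^2$, while $\langle e(\theta),e(\theta')\rangle=|A|^2$. Therefore
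$$\langle\Psi(\theta,\omega),\Psi(\theta',\omega')\rangle=|A|^2\,\langle R\,\omega,\omega'\rangle, \tag{4.1}$$
where $R$ is the rotation $(w,v)\mapsto(A^2w/|A|^2,v)$. The right side equals $1$ only if $(\theta,\omega)=(\theta',\omega')$, so $\Psi$ is injective.

For fixed $\theta$, the map $\omega\mapsto\Psi(\theta,\omega)$ extends to a linear isometry onto a subspace $E_\theta$. The component of $c'$ orthogonal to $\mathbb Cc$ has squared length $(2\alpha\beta+4\beta^2)-4\beta^2=2\alpha\beta$. Also, $e'\perp e$ and $\|e'\|^2=2\alpha\beta$. Hence the component of $\partial_\theta\Psi$ orthogonal to $E_\theta$ has constant length $\sqrt{2\alpha\beta}$. Thus $\Psi$ is an embedding, with volume element $\sqrt{2\alpha\beta}\,d\theta\,d\omega$.

By Eq. (4.1), the distribution of the inner product with $\Psi(\theta,\omega)$ does not depend on $(\theta,\omega)$. So the image is uniformly distributed.

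Finally, averaging over $\omega$ and $\theta$ shows that the matrix $d\cdot C$ is diagonal. Its entries are $\alpha^2,2\alpha\beta,\beta^2$ on the three complex coordinates, and $\alpha^2+\beta^2,\alpha\beta,\alpha\beta$ on each copy of $\mathbb R^3$. It follows that
$$d^2\|C\Psi(\theta,\omega)\|^2=\alpha^6+8\alpha^3\beta^3+\beta^6+3\alpha^2\beta^2(\alpha-\beta)^2\|v\|^2 .$$
This is not constant, so Proposition 4.1 shows that the image is not a leaf. Its barycenter is the origin, so every Euclidean isometry preserving it is linear and commutes with $C$. Hence it is not an orbit either. ∎

## 5 Conclusions

The diffusion-map estimate is a gradient at every bandwidth exactly on uniformly distributed submanifolds. In codimension at most two, these are the spheres and their isoparametric hypersurfaces. In higher codimension, they need not come from any symmetry or foliation.

Two questions remain open. We do not know whether every uniformly distributed compact surface is homogeneous; this is the only dimension not decided by Ref. [14] and Theorem 2.3. Also, if the truncated estimate is assumed conservative only for small $t$, Proposition 3.1 gives equal volumes only for small balls. Our proof of Theorem 2.2 uses all radii and does not cover that case.

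## Appendix A. Review of algebraic and symplectic geometry

In both appendices, until the final proof, $\mathcal M$ is a uniformly distributed hypersurface of the unit sphere $\mathbb S\subset\mathbb R^{d+2}$. It separates $\mathbb S$ into two components, and $\nu$ denotes the unit normal pointing into one of them. We put $\Pi_y=\operatorname{span}(y,\nu(y))$, so that $T_y\mathcal M=\Pi_y^\perp$.

Uniform distribution means that there is a measure $\sigma$ on $[-1,1]$ such that, for all continuous $h$,
$$\int_{\mathcal M}h(\langle x,y\rangle)\,dy=\int h\,d\sigma\qquad(x\in\mathcal M). \tag{A.1}$$
Let $\mathcal A=\mathbb R[z]/(\|z\|^2-1)$. The degree of an element of $\mathcal A$ is the least degree of a representative. It is additive under products, because $\|z\|^2$ is irreducible. For a polynomial $h$, define
$$Q_h(z)=\int_{\mathcal M}h(\langle z,y\rangle)\,dy-\int h\,d\sigma .$$
Parts (i) and (ii) below are standard; compare Ref. [11].

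**Lemma A.1.**

*(i) $\mathcal M$ is the common zero set in $\mathbb S$ of the polynomials $Q_h$, and it is real analytic.*

*(ii) If $\mathcal M$ contains a pair of antipodal points, then $\mathcal M=-\mathcal M$.*

*(iii) The ideal of $\mathcal M$ in $\mathcal A$ is generated by one element $p$, of some degree $m\ge1$. The spherical gradient of $p$ is nonzero on a dense open subset of $\mathcal M$.*

*Proof.* If all the $Q_h$ vanish at $z\in\mathbb S$, then Eq. (A.1) holds at $z$. Since $1\in\operatorname{supp}\sigma$, we get $z\in\mathcal M$. Locally, $\mathcal M$ is then the graph of a smooth semialgebraic function, and such functions are analytic [4, Proposition 8.1.8]. This proves (i). In (ii), we have $-1\in\operatorname{supp}\sigma$, so $-x\in\mathcal M$ for every $x\in\mathcal M$.

For (iii), recall why $\mathcal A$ is factorial. The element $1-z_{d+2}$ is prime, because $z_1^2+\dots+z_{d+1}^2$ is irreducible. Inverting it gives a localization of a polynomial ring, by stereographic projection. Nagata's criterion then applies.

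The ideal of $\mathcal M$ is prime, since $\mathcal M$ is connected and analytic. It has height one, since $\mathcal M$ is an algebraic hypersurface. Hence it is principal.

Suppose that the spherical gradient of $p$ vanishes on all of $\mathcal M$. Then each rotational derivative $(z_i\partial_j-z_j\partial_i)p$ lies in the ideal and has degree at most $m$, so it is a constant multiple of $p$. These derivations are skew-symmetric on $L^2(\mathbb S)$, so the constants vanish. Thus $p$ is constant, which is absurd. Analyticity gives the density. ∎

We also use the following known result.

**Theorem A.1.** *Let $B$ be a closed connected manifold, and let $L\subset T^*B$ be a closed connected embedded Lagrangian on which the Liouville form has a primitive $S$. If $S$ takes at most one value on the intersection of $L$ with the zero section, then $L$ is the zero section.*

Indeed, the spectral distance between $L$ and the zero section is a difference of two values of $S$ on their intersection. It vanishes only when the two Lagrangians coincide. These facts are stated in [3, Section 2.2, Propositions 2.6(1) and 2.7]. They are due to Viterbo [22] for Hamiltonian images of the zero section, and the general case rests on Refs. [10, 13].

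## Appendix B. Classification in codimension two

For $y\in\mathcal M$ and $\epsilon=\pm1$, we call
$$\gamma_y^\epsilon(s)=\cos s\;y+\epsilon\sin s\;\nu(y)$$
a *normal geodesic*. A *crossing* is a time at which it lies on $\mathcal M$.

**Lemma B.1.** *Let $x_0,y_0\in\mathcal M$ satisfy $x_0\in\Pi_{y_0}$ and $y_0\notin\Pi_{x_0}$. Then the point*
$$y^*=y_0-2\langle y_0,\nu(x_0)\rangle\,\nu(x_0)$$
*differs from $y_0$, belongs to $\mathcal M$, and satisfies $x_0\in\Pi_{y^*}$.*

*Proof.* Put $\eta=\mathcal P_{x_0}y_0\ne0$ and $s_0=\langle x_0,y_0\rangle$. Choose a smooth function $\psi$ on $\mathcal M$ with $\nabla\psi(x_0)=\eta$, and define
$$\Phi(x,y)=\langle x,y\rangle-\psi(x)\qquad\text{on }\mathcal M\times\mathcal M .$$
The critical points of $\Phi$ are given by $x\in\Pi_y$ and $\mathcal P_xy=\nabla\psi(x)$. In particular, $(x_0,y_0)$ is critical.

We first arrange that this critical point has corank at most one. Given $c>0$, we can choose the Hessian of $\psi$ so that the Hessian of $\Phi$ on $T_{x_0}\mathcal M\oplus T_{y_0}\mathcal M$ is
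$$c\|v\|^2+2\langle v,w\rangle+H(w,w)=c\,\|v+c^{-1}\mathcal P_{x_0}w\|^2+H(w,w)-c^{-1}\|\mathcal P_{x_0}w\|^2 ,$$
with $H$ independent of $c$. Since $x_0\perp T_{y_0}\mathcal M$, the kernel of $\mathcal P_{x_0}$ on $T_{y_0}\mathcal M$ lies in $\mathbb R\nu(x_0)$. Thus $\mathcal P_{x_0}$ is injective on a subspace $W\subset T_{y_0}\mathcal M$ of dimension $d-1$. For small $c$, the Hessian is nondegenerate on $T_{x_0}\mathcal M\oplus W$.

The Morse lemma with parameters now gives coordinates $(Z,u)\in\mathbb R^{2d-1}\times\mathbb R$ centered at $(x_0,y_0)$ in which
$$\Phi=\Phi(x_0,y_0)+q(Z)+g(u).$$
Here $q$ is a nondegenerate quadratic form and $g(0)=g'(0)=0$.

Let $a,b\ge0$ be smooth functions with small supports around $x_0$ and $s_0$, and positive at these points. By Eq. (A.1),
$$I(\lambda):=\iint a(x)\,b(\langle x,y\rangle)\,e^{i\lambda\Phi}\,dy\,dx=\int b(s)e^{i\lambda s}d\sigma(s)\cdot\int a(x)e^{-i\lambda\psi(x)}dx .$$
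Since $\nabla\psi\ne0$ on the support of $a$, the function $I$ decays faster than any power of $\lambda$.

Suppose that the conclusion of the lemma fails. The only unit vectors $y$ with $\langle x_0,y\rangle=s_0$ and $\mathcal P_{x_0}y=\eta$ are $y_0$ and $y^*$. Hence $(x_0,y_0)$ is the only critical point with $x=x_0$ and $\langle x,y\rangle=s_0$.

Fix a cutoff $0\le\chi\le1$ supported in the chart and equal to $1$ near $(x_0,y_0)$. If the supports of $a$ and $b$ are small enough, the part of $I$ containing $1-\chi$ has no critical points, so it decays rapidly. Stationary phase in $Z$, applied to the remaining part, gives
$$\int e^{i\lambda g(u)}A(u)\,du=O(\lambda^{-1}),$$
where $A\ge0$ is smooth and compactly supported, with $A(0)>0$.

Thus the measure $g_*(A\,du)$ has a square-integrable Fourier transform, and therefore an $L^2$ density. By the Cauchy–Schwarz inequality, its mass on $[-\varepsilon,\varepsilon]$ is $o(\sqrt\varepsilon)$. On the other hand, $g(u)=O(u^2)$ shows that this mass is at least a positive multiple of $\sqrt\varepsilon$. This is a contradiction. ∎

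**Lemma B.2.** *Every crossing is orthogonal. Each normal geodesic has the same finite number $N$ of crossings per period. For each $j$ and $\epsilon$, the map sending $y$ to the $j$-th crossing point of $\gamma_y^\epsilon$ is a diffeomorphism of $\mathcal M$.*

*Proof.* **Step 1: transversality and reflection.** Let $\gamma=\gamma_y^\epsilon$ cross $\mathcal M$ at $x=\gamma(s)$, and suppose that $\mathcal P_x\dot\gamma(s)\ne0$. By Lemma A.1(ii), crossings at times in $\pi\mathbb Z$ are orthogonal, so $\sin s\ne0$. Since
$$y=\cos s\;x-\sin s\;\dot\gamma(s),$$
we have $y\notin\Pi_x$, and Lemma B.1 applies.

The inequality $y^*\ne y$ says that the crossing is transversal. Let $\gamma^*$ be the reflection of $\gamma$ in the hyperplane $\nu(x)^\perp$. It starts at $y^*\in\mathcal M$ and passes through $x\in\Pi_{y^*}$, with $x\ne\pm y^*$. Hence $\gamma^*$ is again a normal geodesic.

**Step 2: exact Lagrangians.** All crossings are transversal, and $\mathcal M$ is compact and connected. Therefore the positive crossings of $\gamma_y^\epsilon$ are analytic functions
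$$s_1^\epsilon(y)<s_2^\epsilon(y)<\cdots,\qquad s^\epsilon_{j+N}=s^\epsilon_j+2\pi,$$
with $N$ constant. We call $a=(\epsilon,j)$ a *type*, and write $j(a)=j$ and $s_a=s_j^\epsilon$. Let $x_a(y)$ and $v_a(y)$ be the position and velocity at time $s_a(y)$, and put $\xi_a=\mathcal P_{x_a}v_a$.

The geodesic changes side at each crossing, so
$$v_a=\xi_a+\epsilon(-1)^j\sqrt{1-\|\xi_a\|^2}\;\nu(x_a).$$
From $(x_a,\xi_a)$ we therefore recover $y$ by following the geodesic backwards through $j$ crossings. By transversality, this recovery is locally smooth. Hence $\iota_a=(x_a,\xi_a)$ embeds $\mathcal M$ in $T\mathcal M\cong T^*\mathcal M$.

The differential $dx_a$ equals $v_a\,ds_a$ plus a term with values in $T_y\mathcal M$, which is orthogonal to $v_a$. Thus
$$\langle\xi_a,dx_a\rangle=\langle v_a,dx_a\rangle=ds_a .$$
So $\iota_a(\mathcal M)$ is an exact Lagrangian with primitive $s_a$.

**Step 3: two operations on types.** Call $a$ *oblique* if $\xi_a\not\equiv0$. A *double normal of type $a$* is an arc $\gamma_y^\epsilon|_{[0,s_a(y)]}$ with $\xi_a(y)=0$. Reversing it gives a double normal of type
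$$\bar a=((-1)^{j+1}\epsilon,\,j).$$
If $a$ is not oblique, then $x_a$ embeds $\mathcal M$ in itself, so it is a diffeomorphism. Reversing all the arcs of type $a$ then shows that $\bar a$ is not oblique. Since $\bar{\bar a}=a$, the type $a$ is oblique exactly when $\bar a$ is.

Let $\Lambda_a$ be the set of triples $(x_a(y),v_a(y),s_a(y))$ with $y\in\mathcal M$. A triple determines its parametrized geodesic. Hence the sets $\Lambda_a$ are disjoint, and they form a locally finite family of compact connected sets. Consider the reflection
$$R(x,v,s)=\big(x,\;v-2\langle v,\nu(x)\rangle\nu(x),\;s\big).$$
If $a$ is oblique, then $\xi_a\ne0$ on a dense set, by analyticity. By Step 1 and continuity, $R$ maps $\Lambda_a$ into $\bigcup_b\Lambda_b$. By connectedness, it maps $\Lambda_a$ into a single set $\Lambda_{a'}$, and $a'$ is oblique. We put $Ta=\overline{a'}$, which is also oblique.

**Step 4: lengths of double normals.** Suppose that $a$ is oblique, and let $\gamma|_{[0,\ell]}$ be a double normal of type $a$. The reflection of its final triple is $(\gamma(\ell),-\dot\gamma(\ell),\ell)$, which belongs to the geodesic $s\mapsto\gamma(2\ell-s)$. The restriction of this geodesic to $[0,\ell]$ is therefore a double normal of type $a'$. Reversing it, we see that $\gamma|_{[\ell,2\ell]}$ is a double normal of type $Ta$.

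By induction, $\gamma|_{[k\ell,(k+1)\ell]}$ is a double normal of type $T^ka$. Counting the crossings in $(0,J\ell]$ gives
$$\sum_{k=0}^{J-1}j(T^ka)=\frac{NJ\ell}{2\pi}+O(1)\qquad(J\to\infty).$$
The left side depends only on $a$ and $J$. Hence all double normals of type $a$ have the same length.

In other words, the primitive $s_a$ takes at most one value on the intersection of $\iota_a(\mathcal M)$ with the zero section. Theorem A.1 gives $\xi_a\equiv0$, a contradiction. So no type is oblique, and each $x_a$ is a diffeomorphism by Step 3. ∎

From now on, write $\gamma_y=\gamma_y^{+1}$. For complex $\tau$, the point $\gamma_y(\tau)$ satisfies $\sum z_i^2=1$, so elements of $\mathcal A$ can be evaluated at it.

**Lemma B.3.** *For each $y_0\in\mathcal M$, the trigonometric polynomial $p\circ\gamma_{y_0}$ has degree exactly $m$, and all its complex zeros are real.*

*Proof.* Let $\gamma=\gamma_{y_0}$, and let $y_j=\gamma(s_j)$, $1\le j\le N$, be its crossing points.

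We use Laplace's method in the following form. Let $F:\mathcal M\to\mathbb C$ be measurable, and smooth near each $y_j$. Assume that, for some $c>0$,
$$F(y_j)=e^{is_j},\qquad dF(y_j)=0,\qquad |F(y)|\le1-c\min_j\|y-y_j\|^2 .$$
Rescaling by $k^{-1/2}$ around each $y_j$ and using dominated convergence, we obtain
$$k^{d/2}\int_{\mathcal M}F^k\,dy=\sum_jC_je^{iks_j}+o(1).$$
Each $C_j$ is a complex Gaussian integral whose quadratic form has positive definite real part, so $C_j\ne0$. The numbers $e^{is_j}$ are distinct, so the mean square over $k$ of the sum is $\sum|C_j|^2>0$. Therefore
$$\limsup_{k\to\infty}\;k^{d/2}\Big|\int_{\mathcal M}F^k\,dy\Big|>0. \tag{B.1}$$

Put $\zeta(y)=\langle y,y_0\rangle+i\langle y,\nu(y_0)\rangle$. Then $1-|\zeta(y)|^2$ is the squared distance from $y$ to $\Pi_{y_0}$. By Lemma B.2, $T_{y_j}\mathcal M=\Pi_{y_0}^\perp$ for every $j$. Hence $\zeta$ satisfies the assumptions on $F$. Moreover,
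$$\langle\gamma(\tau),y\rangle=\tfrac12\big(e^{-i\tau}\zeta(y)+e^{i\tau}\overline{\zeta(y)}\big), \tag{B.2}$$
where the inner product is extended bilinearly.

*The degree.* Take $h(s)=s^k$ with $k\ge1$. The coefficient of $e^{-ik\tau}$ in $Q_h\circ\gamma$ is $2^{-k}\int\zeta^k$, and it is nonzero for some $k$ by (B.1). Since $Q_h=pq$ with $\deg q\le k-m$, the coefficient of $e^{-im\tau}$ in $p\circ\gamma$ is nonzero.

*The zeros.* By conjugation, it suffices to consider $\tau$ with $\beta=\operatorname{Im}\tau>0$. The right side of Eq. (B.2) is an invertible real-linear function of $\zeta$ that sends $e^{is}$ to $\cos(\tau-s)$. It therefore maps the closed unit disc onto the filled ellipse
$$\{\tfrac12(\omega+\omega^{-1}):1\le|\omega|\le e^\beta\}.$$
Write $\langle\gamma(\tau),y\rangle=\frac12(\omega(y)+\omega(y)^{-1})$ with $1\le|\omega(y)|\le e^\beta$. Near the unit circle, $\zeta\mapsto\omega$ is a local diffeomorphism that takes $e^{is}$ to $e^{-i\tau}e^{is}$. In the open disc we have $|\omega|<e^\beta$. Hence $F=e^{i\tau}\omega$ also satisfies the assumptions above.

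Let $h_k$ be the $k$-th Chebyshev polynomial, so that $h_k(\frac12(\omega+\omega^{-1}))=\frac12(\omega^k+\omega^{-k})$ and $|h_k|\le1$ on $[-1,1]$. Then
$$Q_{h_k}(\gamma(\tau))=\tfrac12e^{-ik\tau}\int_{\mathcal M}F^k\,dy+O(1).$$
Since $|e^{-ik\tau}|=e^{k\beta}$, this is unbounded in $k$ by (B.1). As $p$ divides every $Q_{h_k}$, we conclude that $p(\gamma(\tau))\ne0$. ∎

*Proof of Theorem 2.2.* Sufficiency was shown in Section 4.1. Conversely, let $\mathcal M$ be uniformly distributed, with barycenter $\bar y$. The quantity
$$\int_{\mathcal M}\|x-y\|^2dy=\operatorname{vol}(\mathcal M)\,\|x-\bar y\|^2+\int_{\mathcal M}\|y-\bar y\|^2dy$$
is constant for $x\in\mathcal M$. So $\mathcal M$ lies on a sphere centered at $\bar y$, as in Ref. [6]. If $n-d=1$, it is the whole sphere. If $n-d=2$, we normalize the sphere to be $\mathbb S$ and apply the preceding lemmas.

We first show that $N=2m$. By Lemmas A.1(iii) and B.2, there is a point $y$ such that the spherical gradient of $p$ is nonzero at all $N$ crossing points of $\gamma_y$. These crossings are orthogonal, so they are simple zeros of $p\circ\gamma_y$. By Lemma A.1(i), there are no other real zeros. By Lemma B.3, there are $2m$ real zeros per period, counted with multiplicity. Hence $N=2m$.

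Let $P$ be a representative of $p$ of degree $m$. Take any $y\in\mathcal M$ and $v\in T_y\mathcal M$. By Lemma B.2, the vector $v$ is tangent to $\mathcal M$ at all $2m$ crossing points of $\gamma_y$. Thus $s\mapsto\partial_vP(\gamma_y(s))$ is a trigonometric polynomial of degree at most $m-1$ with $2m$ zeros per period. It must vanish identically.

For fixed $s$, the differential of $y\mapsto\gamma_y(s)$ takes values in $T_y\mathcal M$. It follows that
$$p(\gamma_y(s))=\varphi(s),$$
where $\varphi$ is a nonconstant trigonometric polynomial independent of $y$.

Write the principal curvatures at $y$ as $\cot\theta_i(y)$, with $0<\theta_1\le\dots\le\theta_d<\pi$. Near $\mathcal M$, the parameter $s$ is the signed distance to $\mathcal M$. Therefore, for small $s$,
$$(\Delta_{\mathbb S}\,p)(\gamma_y(s))=\varphi''(s)-\varphi'(s)\sum_{i=1}^d\cot(\theta_i(y)-s).$$
The left side is a trigonometric polynomial, so the right side, continued analytically in $s$, has no poles. The sum has a pole at each $\theta_i(y)$, and hence $\varphi'(\theta_i(y))=0$.

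The function $\varphi'$ has finitely many zeros in $(0,\pi)$, each $\theta_i$ is continuous, and $\mathcal M$ is connected. Thus the principal curvatures are constant, and $\mathcal M$ is isoparametric. ∎
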